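# Convergence of Bayes-Adaptive Tree Search using Dependent Root Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-adaptive Monte-Carlo planning (BAMCP) draws one model from the posterior for each simulation. Its convergence theorem assumes that these draws are exact and independent, yet for structured priors they come from a Markov chain. We extend the theorem to dependent samples without changing the search. Every planning problem with a finite search tree tolerates a fixed amount of dependence: below that level, the root value converges almost surely to the exact Bayes-optimal value for the search horizon. This holds for every exploration constant, with or without ties between actions. We also show that the tolerated level must depend on the problem. Every stationary ergodic Markov chain that is not i.i.d. makes BAMCP converge to a wrong value on some problem, with probability as close to one as desired. This disproves the published extension of the theorem to arbitrary MCMC samplers.

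## 1 Introduction

An agent that is uncertain about its environment can balance exploration and exploitation by planning over its own future beliefs. The BAMCP algorithm of Guez, Silver and Dayan [7] does this without updating beliefs inside the search tree. It samples a model at the root, simulates one trajectory in that model, and uses UCT [10] to choose actions. Their Theorem 1 states that, given exact independent samples and a suitable exploration constant, the root value converges in probability to the optimal value for the search horizon. It also states a bias of $O(\log N/N)$ after $N$ simulations.

Root sampling is most useful when inference is hard, and then exact samples are rarely available. The infinite grid experiment of [7], for instance, uses Metropolis–Hastings. The extended paper [8] states that convergence persists for MCMC samplers whose stationary distribution is the posterior. However, UCT chooses when to try an action by looking at recent returns, and these carry information about the next state of the chain. An action may therefore be evaluated forever on an unrepresentative set of models.

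We prove that weak dependence causes no asymptotic error at all. As a result, a uniformly ergodic chain need only be thinned by a constant factor, independent of $N$. The main difficulty comes from tied actions, which symmetric priors produce throughout the tree. The search never stops switching between them, and every switch can bias the nodes below.

We then prove a converse: among stationary ergodic Markov samplers, only the independent ones make BAMCP consistent on all problems. Finally, we give a way of reusing samples that makes any ergodic chain safe without knowledge of the problem.

## 2 Bayesian RL

Consider an MDP with a finite action set $A$, a discount $\gamma\in(0,1)$ and a known reward function $\mathcal R$ with $|\mathcal R|\le R_{\max}$. The dynamics depend on a latent variable $\theta$, whose posterior at the current history $h_0$ is $\mu$. The variable $\theta$ may be a whole model, or only the part that lazy sampling [7] draws at the root.

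For a continuation $h$ of $h_0$, let $\ell_h(\theta)$ be the probability of its new states given its actions and $\theta$. Put $p(h)=\int\ell_h\,d\mu$. The Bayes-adaptive MDP (BAMDP) moves from $h$ to $h'=has'$ under action $a$ with probability $p(h')/p(h)$.

Search stops at the first depth $H$ with $\gamma^HR_{\max}<\epsilon$. Let $\mathcal T$ be the set of continuations of depth at most $H$ with $p(h)>0$. We assume that $\mathcal T$ is finite, as it is for finite MDPs and for the infinite grid of [7]. Its elements are *state nodes*, and the pairs $y=(h,a)$ with $h$ of depth less than $H$ are *action nodes*.

Write $V^*(h)$ and $Q^*(y)$ for the optimal values of the BAMDP truncated at depth $H$. The value $V^*=V^*(h_0)$ is the limit in [7, Theorem 1]. It lies within $\epsilon/(1-\gamma)$ of the untruncated Bayes-optimal value.

Three positive quantities enter our constants:

- $p_{\min}=\min_{h\in\mathcal T}p(h)$;
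- $\Delta$, the smallest nonzero gap $V^*(h)-Q^*(h,a)$;
- $u$, half the smallest nonzero distance between any $Q^*(y)$ and a possible return from $y$.

A minimum over an empty set is taken to be $V_{\max}=R_{\max}/(1-\gamma)$.

## 3 BAMCP with dependent samples

### 3.1 Algorithm Description

BAMCP stores visit counts $N(h)$ and $N(y)$, and the mean $Q(y)$ of the returns observed from each action node. We call a visit to an action node a *pull*. The *index* of $y=(h,a)$ is
$$Q(y)+c\sqrt{\log N(h)/N(y)},$$
and its second term is the *bonus*. Untried actions have infinite index.

At each state node, an action of largest index is *selected*. Ties are broken, by a fixed rule or at random, whenever the statistics of that node change. Simulation $n$ receives a root sample $\theta_n$ and follows the selected actions under the corresponding dynamics. If it meets a new state node, it adds that node to the tree and finishes with a rollout policy that does not see $\theta_n$. At most $|\mathcal T|$ simulations contain a rollout.

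After $N$ simulations, BAMCP reports $V_N=\max_aQ(h_0,a)$ and recommends a maximizing action.

### 3.2 Dependent Root Sampling

The sequence $(\theta_n)$ may be any process that is independent of the search's own random numbers and never produces histories outside $\mathcal T$. The second condition holds if the law of each $\theta_n$ is absolutely continuous with respect to $\mu$.

Let $\mathcal F_n$ be generated by the first $n$ samples and simulations. The *dependence* of the sampler is the least constant $\delta\in[0,\infty]$ such that, almost surely for all $n\ge1$,
$$\sum_{j\ge1}\ \max_{h\in\mathcal T}\Big|\mathbb E[\ell_h(\theta_{n+j})\mid\mathcal F_n]-p(h)\Big|\le\delta. \tag{1}$$
Exact independent sampling has $\delta=0$. The definition requires neither stationarity nor the Markov property.

### 3.3 Theoretical properties

**Theorem 1.** *There are constants $C,\delta_0>0$, depending only on the planning problem, such that the following statements hold almost surely for every $c>0$ and every rollout policy.*

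*(a) $\limsup_N|V_N-V^*|\le C\delta$.*

*(b) If $\delta\le\delta_0$, then $V_N\to V^*$. The recommended action is optimal for all large $N$, and only $O(\log N)$ of the first $N$ simulations take a suboptimal action anywhere in the tree.*

*(c) If $\delta\le\delta_0$ and the optimal action is unique at every node reached by optimal play, then*
$$V_N=\frac1N\sum_{n=1}^NR_n^*+O\Big(\frac{\log N}{N}\Big).$$
*Here $R_n^*$ is the return of the optimal policy under $\theta_n$ and the random numbers of simulation $n$. The first term is an unbiased estimate of $V^*$ whenever each $\theta_n$ has law $\mu$.*

*In units where $V_{\max}=1$, both $C$ and $1/\delta_0$ are bounded by a fixed polynomial in $|\mathcal T|$, $1/p_{\min}$, $1/\Delta$ and $1/u$.*

All proofs are in the supplementary material. The case $\delta=0$ contains the convergence statement of [7]. Part (c) is a pathwise counterpart of its bias statement. The constants in $O(\cdot)$ are random, and we do not claim an $O(\log N/N)$ bound on $|\mathbb E V_N-V^*|$.

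**Corollary 1.** *The conclusions of Theorem 1(b) hold for each of the following samplers.*

*(i) Constant thinning. Let $K$ be a Markov kernel with invariant law $\mu$ and $\sup_\theta\|K^\tau(\theta,\cdot)-\mu\|_{TV}\le1/4$. Take $\tau\lceil\log_2(2/\delta_0)\rceil$ steps of $K$ between simulations.*

*(ii) Replay. Let $(\vartheta_i)$ satisfy $m^{-1}\sum_{i\le m}\ell_h(\vartheta_i)\to p(h)$ almost surely for all $h\in\mathcal T$. Draw $\theta_n$ uniformly from $\vartheta_1,\dots,\vartheta_{m_n}$, where $m_n\to\infty$ at any rate.*

The next result shows that $\delta_0$ cannot be chosen independently of the problem.

**Theorem 2.** *Let $(\theta_n)$ be a stationary ergodic Markov chain with marginal law $\mu$ that is not i.i.d. Fix $\gamma\in(0,1)$ and $H\ge4$. There is $d>0$, depending only on the chain, with the following properties. Say that BAMCP fails if $V_N\to V^*-d$ and its recommendation is suboptimal for all large $N$.*

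*(a) On some finite problem with two actions, posterior $\mu$ and rewards in $[0,\gamma^{-3}]$, BAMCP fails with positive probability for every $c>0$.*

*(b) Allow action sets to depend on the state, and use uniform rollouts. For every $c>0$ and $\rho>0$, there is a finite problem with the same posterior and reward bound on which BAMCP fails with probability at least $1-\rho$.*

For example, take two equally likely models and a Metropolis chain that changes model with probability $(1-\lambda)/2$, where $0<\lambda\le1/2$. This chain is reversible, uniformly ergodic and has $\delta\le\lambda$. Our construction gives $d=\lambda/28$. The MCMC convergence statement of [8] is therefore false without further hypotheses, however large $c$ is.

## 4 Related Work

Root sampling comes from POMCP [13]. Guez et al. [7] show that, with independent samples, it gives the same distribution of trajectories as UCT on the BAMDP. We use a conditional form of their calculation in Lemma 1. They then invoke the analysis of [10], in which Shah, Xie and Xu [12] later found a gap. Shah et al. obtain finite-time guarantees by using polynomial bonuses, and Kong and Indelman [11] carry this approach to continuous POMDPs with particle beliefs. We keep the logarithmic bonus, treat serially dependent root samples, and do not rely on the analysis of [10].

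The closest work on dependence is that of Grünewälder and Khaleghi [6] on restless mixing bandits. They show that sampling at adaptive times can bias an arm's mean, and they bound this bias by a mixing coefficient. Theorem 1(a) is a tree analogue of that bound. They also show that a block of consecutive samples has bounded total bias, and design a UCB variant that is forced to play long blocks. In Theorem 1(b) nothing is forced, so we must prove that long blocks arise by themselves across the levels of a tree.

Several of our tools are borrowed. We use Gordin's martingale approximation [5] in the manner of adaptive MCMC [1], where the error is charged to changes in the adapted parameter. The observation that an index rule leaves an arm when its index is at a running minimum is familiar from Weber's proof of the Gittins index theorem [14].

For bandits with independent rewards, almost sure logarithmic counts are studied in [4], tied arms in [9], and UCB's bursts of exploration in [2]. Coquelin and Munos [3] construct trees that mislead UCT for a very long but finite time. In Theorem 2 the error is permanent.

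## 5 A Domain on which BAMCP Fails

We now describe the problem used in Theorem 2(a). Let $K$ be the kernel of the chain. Because the chain is not i.i.d., there is a measurable $f$ with values in $[1/4,3/4]$ for which $Kf$ is not $\mu$-almost surely constant. Both $f$ and $Kf$ have the same mean $\bar f$. Hence, for some $d>0$, the set
$$B=\{\theta:Kf(\theta)\le\bar f-7d\}$$
has positive measure. Put $v=\bar f-4d$ and $J=\lceil4/d^2\rceil$.

An action *pays* $x$ if it leads to a state, at some depth $k$, where every action yields reward $x\gamma^{-k}$ and then enters an absorbing state with zero reward. The return from the root is then $x$.

| State | Action | Outcome |
|---|---|---|
| root | stay | pays $\bar f-d+d(\mu(B)-\mathbf 1_B(\theta))$ |
| root | go | moves to one of $s_1,\dots,s_J$, uniformly |
| $s_i$ | safe | pays $v$ |
| $s_i$ | risky | pays $1$ with probability $f(\theta)$, otherwise $0$ |

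The optimal policy takes *go* and then *risky*, so $V^*=\bar f$. The value of *stay* is $\bar f-d$.

Suppose the risky actions start badly. The search then returns to *go* only just after *stay* has paid its lower amount. At that moment the chain is leaving a state in $B$, so *risky* is unlikely enough to succeed that its low estimate persists. A long sequence of pulls of *go* would let the chain mix. But *go* looks good only when many of the $s_i$ try *risky* together, and we prove that their trials eventually stop coinciding.

## 6 Future Work

Our guarantees are asymptotic, and we have not tried to optimize $\delta_0$. It would be useful to characterize the chains that are safe for a given problem, and to find the exact rate of convergence when actions are tied. Condition (1) is uniform over the past, so constant thinning remains open for chains that are only geometrically ergodic. Replay does cover those chains. Theorem 2 does not say whether the particular grid experiment of [7] is affected.

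## 7 Conclusion

BAMCP converges almost surely to the exact optimal value for its search horizon whenever the dependence between root samples is below a level set by the problem. No dependent stationary ergodic Markov chain is safe on all problems. Consistency can be restored outside the search, either by thinning a uniformly ergodic chain by a constant factor or by replaying a growing pool of samples.

---

# Supplementary Material

## Proof of Theorem 1 and comments

Rescale the rewards and $c$ so that $V_{\max}=1$. The letter $C$ denotes constants that may change from line to line. They are bounded by a fixed polynomial in $|\mathcal T|$, $1/p_{\min}$, $1/\Delta$ and $1/u$, and never depend on $c$ or on the sampler. Constants in $O(\cdot)$ may depend on both and may be random.

Put $p_n(h)=\mathbb E[\ell_h(\theta_n)\mid\mathcal F_{n-1}]$. By (1), $|p_n(h)-p(h)|\le\delta$ for $n\ge2$. We begin with a coarse bound that holds at every node.

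**Lemma 1.** *Suppose that $\limsup_n\max_h|p_n(h)-p(h)|\le\eta$ almost surely, for a constant $\eta\le p_{\min}/2$. Then, almost surely, every action node $y$ is pulled infinitely often and*
$$\limsup|Q(y)-Q^*(y)|\le C\eta .$$
*If also $2C\eta<\Delta$, every suboptimal action satisfies $N(h,a)=O(\log N(h))$.*

*Proof.* Within simulation $n$, the choice of actions depends on $\theta_n$ only through the trajectory so far. Hence, given $\mathcal F_{n-1}$ and the trajectory up to a pull of $y=(h,a)$, the next node is $h'$ with probability $p_n(h')/p_n(h)$. This is eventually at least $p_{\min}/3$, and it differs from $p(h')/p(h)$ by at most $4\eta/p_{\min}+o(1)$.

Apply the strong law for bounded martingale differences along the pulls of $y$. If there are infinitely many, then every child of $y$ is visited infinitely often, and the empirical transition frequencies satisfy
$$\limsup|\hat p(h'\mid y)-p(h')/p(h)|\le4\eta/p_{\min}. \tag{2}$$

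Now let $h$ be visited infinitely often. An action pulled infinitely often has index $o(\sqrt{\log N(h)})$. An action pulled finitely often would have index at least of order $\sqrt{\log N(h)}$, and would eventually always be preferred. So every action at $h$ is pulled infinitely often. Induction from the root gives the first claim.

Let $\bar V(h)=\sum_aN(h,a)Q(h,a)/N(h)$, with $\bar V=0$ at depth $H$. Suppose that $\limsup|Q(h,a)-Q^*(h,a)|\le e$ for all $a$. Then $\limsup\bar V(h)\le V^*(h)+e$.

For the lower bound, consider an action with $N(h,a)\ge\sqrt{N(h)}$. At its latest pull its bonus was $o(1)$, and its index was at least that of an optimal action. That pull changed its estimate by $o(1)$. Thus $Q(h,a)\ge V^*(h)-e-o(1)$. The other actions have total weight $o(1)$ in $\bar V(h)$, so $\limsup|\bar V(h)-V^*(h)|\le e$.

Since only finitely many simulations contain rollouts,
$$Q(y)=\mathcal R(y)+\gamma\sum_{h'}\hat p(h'\mid y)\bar V(h')+o(1).$$
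By (2), the limiting error grows by at most $4|\mathcal T|\eta/p_{\min}$ per level. This proves the second claim.

Finally, a suboptimal action can be selected at a late time only if its bonus is at least $(\Delta-2C\eta)/2$. This gives the last claim. ∎

To remove the remaining error we must bound how often the search changes actions. A *run* of $y=(h,a)$ is a maximal sequence of consecutive visits to $h$ that all pull $y$. A run is *low* if its first return is less than $Q^*(y)$. That return is then at most $Q^*(y)-2u$. Define the accumulated error
$$E(y)=N(y)\big(Q(y)-Q^*(y)\big).$$
The next lemma is deterministic.

**Lemma 2.** *Suppose a run of $y$ raises $N(y)$ from $j\ge3$ to $k$, and ends with the selection of a sibling that has been pulled $n'\ge1$ times. Let $b$ be the bonus of $y$ at the start of the run, let $E_i$ be the value of $E(y)$ at count $i$, and put $w=(k-j)/k$. If $|E_j|\le uj$, then*
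$$\frac u2\,\mathbf 1[\text{the run is low}]\ \le\ E_j-E_k+w(E_k+jb)+\frac{c(k-j)}{\sqrt{n'}}. \tag{3}$$

*Proof.* For $j\le i\le k$, put $e_i=E_i/i$. Let $t_i=t_j+i-j\ge i$ be the parent's count after $i-j$ pulls of the run, and put $b_i=c\sqrt{\log t_i/i}$.

The $b_i$ decrease, because $i\log(1+1/t_i)\le1\le\log t_i$. Also $b_k\ge b\sqrt{j/k}\ge b(1-w)$. During the run the sibling's index rises by
$$\frac{c}{\sqrt{n'}}\big(\sqrt{\log t_k}-\sqrt{\log t_j}\big)\le\frac{c(k-j)}{j\sqrt{n'}}.$$

The index of $y$ is at least the sibling's at each count $i<k$, and at most the sibling's at count $k$. Therefore
$$e_k\le\min_{j\le i\le k}e_i+bw+\frac{c(k-j)}{j\sqrt{n'}}.$$

If the run is low, its first return is at least $u$ below the current estimate. Then $e_{j+1}\le e_j-u/(j+1)\le e_j-u/(2j)$. Multiplying by $j$ and using $je_k=E_k-wE_k$ gives (3). ∎

Lemma 2 bounds switching in terms of error. We next bound error in terms of switching, with a factor $\delta$, and combine the two bounds. Let $Y^*$ be the set of action nodes whose whole path from the root, including the node itself, consists of optimal actions.

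**Lemma 3.** *There is $\delta_0\ge1/C$ such that the following hold almost surely when $\delta\le\delta_0$.*

*(i) After $N$ simulations, $E(y)=O(N^{4/5})$ for all $y\in Y^*$.*

*(ii) Let $y_0$ be an optimal root action. If its index is at most $V^*+O(j^{-1/10})$ whenever one of its runs starts at count $j\ge1$, then $E(y_0)=O(N(y_0)^{19/20})$.*

*Proof.* Take $\delta_0\le p_{\min}/2$ small enough that all of Lemma 1 applies with $\eta=\delta$, and that eventually $|Q(y)-Q^*(y)|\le u$ at every node. Let $n_0$ be the first simulation that begins with every action node already pulled.

We prove both parts at once, using different clocks.

- In case (i), put $Y=Y^*$ and $\alpha=3/4$. Every simulation after $n_0$ is a *tick*.
- In case (ii), let $Y$ consist of $y_0$ and its descendants in $Y^*$, and put $\alpha=9/10$. The ticks are the simulations after $n_0$ that pull $y_0$.

In both cases there are infinitely many ticks, and $\mathcal F_{n-1}$ determines whether simulation $n$ is one. Fix a large $M$. All bounds below are uniform over tick numbers $m\le M$, and $\tilde O$ hides powers of $\log M$.

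For a child $h'$ of an action node $z$, put
$$\xi(h')=\mathcal R(z)+\gamma V^*(h')-Q^*(z).$$
Call $z$ *noisy* if $\xi(h')\ne0$ for some child. Call $z$ *enabled* in a simulation if it and all action nodes above it are selected when that simulation begins. Define two counts:

- $S(m)$ is the number of ticks, among the first $m$, at which some noisy $z\in Y$ is enabled but was not enabled in the preceding simulation;
- $L(m)$ is the number of low runs of nodes in $Y$ that start during the first $m$ ticks.

*Step 1: error is controlled by $S$.* For noisy $z\in Y$, define
$$g_z(\theta)=\sum_{h'\text{ child of }z}\ell_{h'}(\theta)\xi(h'),\qquad G_{z,n}=\sum_{j\ge1}\mathbb E[g_z(\theta_{n+j})\mid\mathcal F_n].$$
The Bellman equation gives $\int g_z\,d\mu=0$, so $|G_{z,n}|\le C\delta$ by (1).

Let $X_{z,n}$ equal $\xi(h')$ if simulation $n$ passes through $z$ to $h'$, and zero if it misses $z$. Let $\chi_{z,n}$ indicate that $n>n_0$ and $z$ is enabled. This indicator is $\mathcal F_{n-1}$-measurable. When it equals one,
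$$\mathbb E[X_{z,n}\mid\mathcal F_{n-1}]=\mathbb E[g_z(\theta_n)\mid\mathcal F_{n-1}]=G_{z,n-1}-\mathbb E[G_{z,n}\mid\mathcal F_{n-1}].$$
Hence the variables $\chi_{z,n}(X_{z,n}+G_{z,n}-G_{z,n-1})$ are bounded martingale differences, and they vanish outside ticks.

Apply Azuma's inequality, a union bound over intervals, and Borel–Cantelli. Almost surely, the sum of these differences over any interval of $l$ ticks among the first $M$ is $O(\sqrt{l\log M})$.

The $G$ terms telescope over each stretch of consecutive simulations in which $z$ is enabled, contributing at most $C\delta$ per stretch. Any $\kappa$ disjoint intervals among the first $m$ ticks contain at most $S(m)+\kappa$ stretches or parts of stretches.

Now let $y\in Y$. On a tick that takes no suboptimal action below $y$, the increment of $E(y)$ equals
$$\sum_z\gamma^{\operatorname{depth}(z)-\operatorname{depth}(y)}X_{z,n},$$
where the sum is over noisy $z\in Y$ at or below $y$. State nodes below $y$ have counts at most $M+O(1)$, so by Lemma 1 there are only $O(\log M)$ other ticks. By Cauchy–Schwarz, for any $\kappa\ge1$ disjoint intervals $I$ among the first $m$ ticks,
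$$\sum_I\big|\text{increment of }E(y)\text{ over }I\big|\le C\delta S(m)+\tilde O(\sqrt{\kappa M}). \tag{4}$$
In particular, at all times up to the end of tick $m$,
$$|E(y)|\le C\delta S(m)+\tilde O(\sqrt M). \tag{5}$$

*Step 2: $S$ is controlled by $L$.* Consider a tick counted by $S$, at which the noisy node $z$ is newly enabled. Some $y\in Y$ at or above $z$ has just become selected. This $y$ is enabled, and its next pull starts a run.

We claim that some path below $y$ that follows the selected actions has return less than $Q^*(y)$. In the BAMDP, the return from following those actions has mean at most $Q^*(y)$. If the claim were false, this return would be identically $Q^*(y)$, so all enabled nodes below $y$ would be optimal. The return minus $Q^*(y)$ would then be a discounted sum of the orthogonal martingale increments $\xi$. Since $z$ is noisy and is reached with positive probability, that sum has positive variance. This is a contradiction.

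Given $\mathcal F_{n-1}$, the simulation reaches the leaf of this path with probability at least $p_{\min}-\delta\ge p_{\min}/2$. If it does, a low run starts. Azuma's inequality and Borel–Cantelli now give
$$S(m)\le CL(m)+\tilde O(\sqrt M). \tag{6}$$

*Step 3: $L$ is controlled by error.* Fix $y\in Y$ and consider its runs that start during the first $m$ ticks. Call one *regular* if it ends by tick $m$, satisfies the hypotheses of Lemma 2, and has $n'\ge\sqrt M$.

A sibling that ends a run is pulled before the next run of $y$ begins. So each sibling supplies each value of $n'$ at most once. At most one run is unfinished, and only finitely many finished runs violate the hypotheses of Lemma 2. Thus only $O(\sqrt M)$ runs are irregular.

We sum (3) over the regular runs, term by term.

- The regular runs form $O(\sqrt M)$ blocks of successive runs, and $E_j-E_k$ telescopes within each block. By (4), these terms total at most $C\delta S(m)+\tilde O(M^{3/4})$.
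- The terms $c(k-j)/\sqrt{n'}$ total at most $cM^{3/4}$.
- The weights satisfy $w\le\log(k/j)$. Since $j\ge3$ and $k\le M+O(1)$, they total at most $\log M$ for large $M$.
- In case (i), and for $y\ne y_0$ in case (ii), the parent's count is at most $M+O(1)$. Hence $jb=\tilde O(\sqrt M)$. For $y_0$ in case (ii), the hypothesis gives $jb\le-E_j+O(M^{9/10})$. By (5), a run ending at tick $i$ therefore has $E_k+jb\le C\delta S(i)+\tilde O(M^\alpha)$.

Let $\omega_i$ be the total weight of the regular runs, over all $y\in Y$, that end at tick $i$. Then $\omega_i\le H$ and $\sum_{i\le M}\omega_i\le|\mathcal T|\log M$. Summing over $y$ and using (6), we obtain
$$S(m)\le\Lambda+C\delta S(m)+C\delta\sum_{i\le m}\omega_iS(i)\qquad(m\le M),$$
where $\Lambda=\tilde O(M^\alpha)$ does not depend on $m$.

*Step 4: solving the inequality.* With this last constant $C$, choose $\delta_0$ so that $C\delta_0(1+H)\le1/2$ and $2C\delta_0|\mathcal T|<1/20$. Then
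$$S(m)\le2\Lambda+2C\delta\sum_{i<m}\omega_iS(i).$$
The discrete Gronwall inequality gives
$$S(M)\le2\Lambda\prod_{i<M}(1+2C\delta\omega_i)\le2\Lambda M^{2C\delta|\mathcal T|}=O(M^{\alpha+1/20}).$$
Both claims follow from (5). ∎

**Proof of Theorem 1.** Part (a) follows from Lemma 1 when $\delta\le p_{\min}/2$. Otherwise it follows from $|V_N-V^*|\le2$ after enlarging $C$.

Let $\delta\le\delta_0$. By Lemma 1, the recommendation is eventually optimal and only $O(\log N)$ simulations take a suboptimal action. For (b), it remains to show that $Q(y_0)\to V^*$ for every optimal root action $y_0$, including any that are pulled rarely. If the root has only one action, this is Lemma 3(i). Otherwise we verify the hypothesis of Lemma 3(ii).

Each root action is pulled at most $N^{9/10}+1$ times while its count is below $N^{9/10}$. So one of the last $O(N^{9/10})$ of the first $N$ simulations pulls an action whose count is at least $N^{9/10}$. For large $N$ this action is optimal. By Lemma 3(i), its index at that time is at most $V^*+O(N^{-1/10})$. Since it was selected, the same bound holds for every root index at that time.

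A simulation at root count $t\ge3$ raises the index of each unselected action by at most $c/t$. It therefore raises the second-largest index by at most $c/t$. Summing over the $O(N^{9/10})$ intervening simulations, the second-largest index at root count $N$ is at most $V^*+O(N^{-1/10})$.

Suppose a run of $y_0$ starts at root count $N+1$, with $N(y_0)=j$. Then $y_0$ was unselected at root count $N$, so its index is now at most $V^*+O(N^{-1/10})+c/N$. Since $j\le N$, this is at most $V^*+O(j^{-1/10})$. Lemma 3(ii) gives $Q(y_0)\to V^*$, which proves (b).

In (c), $V_N$ is eventually the estimate of the unique optimal root action. This is the mean of $N-O(\log N)$ bounded returns. All but $O(\log N)$ of them come from simulations that follow the optimal policy, and so equal the corresponding $R_n^*$. ∎

**Proof of Corollary 1.** For (i), any two rows of $K^\tau$ are within total variation distance $1/2$. Hence $\|K^{l\tau}(\theta,\cdot)-\mu\|_{TV}\le2^{-l}$ for all $\theta$ and $l$. Taking $m\tau$ steps between simulations gives $\delta\le\sum_{j\ge1}2^{-mj}\le2^{1-m}$, which is at most $\delta_0$ for the stated $m$.

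For (ii), condition on the entire sequence $(\vartheta_i)$. Then $p_n(h)=m_n^{-1}\sum_{i\le m_n}\ell_h(\vartheta_i)\to p(h)$, and Lemma 1 applies with $\eta=0$. ∎

Theorem 1(b) does not say that every node sees the correct posterior. Estimates below suboptimal actions may keep an error of order $\delta$. That error is too small to change a decision, and the root estimates of optimal actions lose their error because switches are rare.

## Proof of Theorem 2

We use the problem of Section 5 and express all values as returns from the root. In these units the exploration constant at each $s_i$ is $\gamma c$. A *success* is a payoff of 1.

Let $Z_1,Z_2,\dots$ be uniform on $\{1,\dots,J\}$ and let $U_1,U_2,\dots$ be uniform on $[0,1]$, all independent of each other and of the chain. If the $l$-th pull of *go* occurs in simulation $n$, it leads to $s_{Z_l}$, and *risky* succeeds there exactly when $U_l\le f(\theta_n)$. Put $T_i(l)=\#\{l'\le l:Z_{l'}=i\}$. After $l$ pulls of *go*, the count at $s_i$ differs from $T_i(l)$ by at most one, because of the first rollout.

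Fix a large $l_0$. The *opening* is the period up to and including the $l_0$-th pull of *go*. It is finite, since UCT pulls every root action infinitely often. Let $\mathcal E$ be the event that the opening contains no success.

Say that the search is *trapped* if every risky action that has been pulled has estimate at most $v-d$. On $\mathcal E$ this holds throughout the opening. We show that it is then very likely to hold forever.

Below, constants in $O(\cdot)$ depend only on $c$, $\gamma$, $d$ and $\mu(B)$. Terms $o(1)$ tend to zero as $l_0\to\infty$, uniformly over later times.

### Possible times for risky pulls

Suppose $s_i$ has count $t$, with $k$ risky pulls and $\sigma$ successes, where $1\le k<t$. The index of *risky* minus that of *safe* is $\psi_k(t)-(v-\sigma/k)$, where
$$\psi_k(t)=\gamma c\sqrt{\log t}\,\big(k^{-1/2}-(t-k)^{-1/2}\big).$$
Let $D_0$ be the deterministic set of integers $t$ such that
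$$\psi_k(t-1)\le v-\sigma/k\le\psi_k(t)$$
for some integers $1\le k\le t-2$ and $0\le\sigma\le(v-d)k$. While the search is trapped, every run of *risky* that starts at a count $t>2$ has $t\in D_0$.

The function $\psi_k$ is nonpositive for $t\le2k$ and strictly increasing for $t\ge2k$. Since $v-\sigma/k\ge d$, each pair $(k,\sigma)$ contributes at most two values of $t$, and these satisfy $k\le(\gamma c/d)^2\log t$. Hence $|D_0\cap[1,t]|=O(\log^2t)$. The enlarged set
$$D=\{t\ge1:|t-t'|\le\log^2t'\text{ for some }t'\in D_0\}$$
has $O(\log^4t)$ elements up to $t$. In particular, $\sum_{t\in D}t^{-1/4}<\infty$.

For $i\ne i'$ and $x,y\ge1$, the pair $(T_i(l),T_{i'}(l))$ visits the point $(x,y)$ with probability
$$\binom{x+y}{x}2^{-x-y}\le(x+y)^{-1/2}\le(xy)^{-1/4}.$$
This is summable over $D\times D$. By Borel–Cantelli, almost surely only finitely many $l$ have two of the $T_i(l)$ in $D$.

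### Four likely events

We name two kinds of pull made after the opening. A risky pull in simulation $n$ is *biased* if $\theta_{n-1}\in B$. A pull of *go* is an *$i$-sequel* if it is not the first of its run, and the first pull of that run led to $s_i$.

Put $k_0=\frac12\gamma^2c^2\log l_0$ and consider the following events.

- **G1.** For all $N\ge l_0$, at least $N\mu(B)/2$ of $\theta_1,\dots,\theta_N$ lie in $B$. Also $T_i(l)\ge l/(2J)$ for all $i$ and $l\ge l_0$.
- **G2.** No $l\ge l_0$ has two of the $T_i(l)$ in $D$.
- **G3.** For all $i$ and $k$, the first $k$ biased pulls at $s_i$ contain at most $(\bar f-7d)k+d(k+k_0)/2$ successes.
- **G4.** For all $i$ and $q$, at most $2q/J+dk_0/2$ of the first $q$ $i$-sequels lead to $s_i$.

The events G1 and G2 depend only on $(\theta_n)$ and $(Z_l)$. Their probabilities tend to one as $l_0\to\infty$, by the ergodic theorem, the strong law and the Borel–Cantelli argument above.

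Given $\mathcal F_{n-1}$ and the state reached by *go*, a biased pull succeeds with probability at most $Kf(\theta_{n-1})\le\bar f-7d$. Given $\mathcal F_{n-1}$, an $i$-sequel leads to $s_i$ with probability $1/J$. By Azuma's inequality, conditionally on the opening, G3 or G4 fails with probability at most
$$J\sum_{k\ge1}e^{-d^2(k+k_0)/8}+Je^{-dk_0/(2J)}\sum_{q\ge1}e^{-q/(2J^2)}=o(1).$$

**Lemma 4.** *If $l_0$ is large enough, then on $\mathcal E$ and G1–G4 the search is trapped forever.*

*Proof.* Suppose the opening is over and the search has been trapped so far. Steps 1–4 concern the choices made up to and including the next simulation. Step 5 shows that the search is still trapped after it.

*Step 1: counts.* Being trapped gives $Q(\text{go})\le v$, whereas $Q(\text{stay})\ge v+2d$ always. So, once both root actions have been tried, *go* is selected only when its bonus is at least $2d$. Its count is therefore $O(\log N)$ at root count $N$. In the same way, there are $O(\log l)$ risky pulls among the first $l$ pulls of *go*.

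By G1, the last safe pull at $s_i$ during the opening occurs at a count $t\ge l_0/(2J)-O(\log l_0)$. The bonus of *risky* was then at most the index of *safe*, which is $v+o(1)\le1$. So each $s_i$ receives at least $\gamma^2c^2\log t\ge k_0$ risky pulls in the opening.

Now consider a run of *go* that contains a pull numbered $l_0$ or higher. Let it start at root count $N$, with $N(\text{go})=j$. If *go* is selected after $r$ pulls of this run, then $j+r\le(c/2d)^2\log(N+r)$, and so $j+r=O(\log N)$. In particular, $N$ is exponentially large in $l_0$.

The action *stay* was selected one simulation before the run, so the bonus of *go* was then at most $1+o(1)$. Hence $j\to\infty$ with $l_0$. Since only $O(\log j)$ of these $j$ pulls were risky, $Q(\text{go})=v-o(1)$ at the start of the run.

*Step 2: the run starts just after a sample in $B$.* Suppose instead that the preceding pull of *stay* used a sample outside $B$, and so paid the higher amount. By G1 and Step 1, a fraction at least $\mu(B)/3$ of its earlier pulls paid the lower amount. Its estimate therefore rose by at least $d\mu(B)/(3N)$. Both bonuses changed by $o(1/N)$. So *stay* would have been strictly ahead, a contradiction.

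*Step 3: the run continues after $r\ge1$ pulls only if they contain at least $rd/2$ successes.* At the start of the run, let $I\ge v+2d$ be the index of *stay*, and let $Q$ and $b$ be the estimate and bonus of *go*. The preceding simulation changed both indices by $O(1/N)$. Hence
$$Q+b\le I+O(1/N),\qquad b\le I-v+o(1).$$

Suppose *go* is still selected after $r$ pulls containing $\sigma$ successes. The index of *stay* has not decreased, so
$$(j+r)I\le jQ+rv+\sigma+c\sqrt{(j+r)\log(N+r)}.$$
Because $j+r=O(\log N)$, the last term is $jb\sqrt{1+r/j}+o(1)$, which is at most $jb+rb/2+o(1)$. It follows that
$$\sigma+o(1)\ge r(I-v-b/2)\ge r(d-o(1)).$$
This proves the claim. In particular, a run with more than one pull begins with a success, so no run extends across the end of the opening.

*Step 4: all risky pulls in a run after the opening occur at the same state.* Suppose the $l$-th pull of *go* takes *risky* at $s_i$ and is not the first of its run. By Step 3, the first pull of the run took *risky* at some $s_{i'}$. There have been $O(\log l)$ successes in total, so Step 3 also shows that the run has length $O(\log l)$ so far.

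Each of these two risky pulls belongs to a run of *risky* that has length $O(\log l)$ so far. By G1 these runs started at large counts, and hence at counts in $D_0$. Thus $T_i(l)$ and $T_{i'}(l)$ both lie within $O(\log l)$ of $D_0$. Both are at least $l/(2J)$, so both belong to $D$ when $l_0$ is large. G2 now forces $i=i'$.

*Step 5: the estimates stay low.* Suppose the next simulation pulls *risky* at $s_i$, bringing the number of such pulls to $k_i$. By Steps 2 and 4, each of them made after the opening is biased or occurs in an $i$-sequel.

If a run contains $r$ $i$-sequels, then by Steps 3 and 4 it contains at least $rd/2$ successes at $s_i$. So there have been at most $2k_i/d$ $i$-sequels. By Step 1, there have been at most $k_i-k_0$ biased pulls at $s_i$.

By $\mathcal E$, G3 and G4, the number of successes at $s_i$ is at most
$$(\bar f-7d)k_i+\frac{dk_i}2+\frac{4k_i}{dJ}+\frac{dk_i}2\le(\bar f-5d)k_i=(v-d)k_i,$$
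where we used $J\ge4/d^2$. The search is still trapped. ∎

**Proof of Theorem 2.** If the search is trapped forever, then $Q(\text{go})\le v$ and *go* is pulled $O(\log N)$ times. The ergodic theorem gives $Q(\text{stay})\to\bar f-d>v$. Hence $V_N\to V^*-d$, and BAMCP eventually always recommends *stay*.

For (a), condition on the event that $U_l>3/4$ for all $l\le l_0$. This event has probability $4^{-l_0}$, implies $\mathcal E$, and is independent of G1 and G2. It involves only random numbers drawn during the opening, so the bound for G3 and G4 still applies. For large $l_0$, the events G1–G4 have conditional probability at least $1/2$, and Lemma 4 completes the proof.

For (b), let *risky* lead to an extra state with $W$ actions. One of them pays 1 with probability $f(\theta)$ and 0 otherwise. The others always pay 0. The optimal value is unchanged, and all rewards still lie in $[0,\gamma^{-3}]$.

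The proofs above use only two properties of the return from *risky*: it is 0 or 1, and it is 1 only if $U_l\le f(\theta_n)$. They therefore apply uniformly in $W$ and in the position of the rewarding action. Choose $l_0$ so that Lemma 4 applies and G1–G4 hold with probability at least $1-\rho/2$.

Until the rewarding action is first taken, the search behaves exactly as if all $W$ actions paid 0. In that modified problem, at most $l_0$ of these actions are taken during the opening. Averaging over positions, there is a position for the rewarding action at which $\Pr(\mathcal E)\ge1-l_0/W$. Taking $W\ge2l_0/\rho$ gives failure with probability at least $1-\rho$. ∎
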